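\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Dynamic Regret Bound for\\ Linear Bandits in Subspace Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimization methods that see the gradient only through directional derivatives. Menickelly proposed choosing the directions by a sliding-window linear upper confidence bound (UCB) rule, and bounded the dynamic regret of that rule.

We give a self-contained proof of about one page. The error caused by the drifting gradient, previously estimated through partial covariance matrices and traces, is bounded by the scalar inequality $t(e-t)\le e^2/4$. This also removes the dimension from the drift term. Our bound holds for every regularizer $\lambda>0$, memory $M\geq 1$ and horizon $K$. It implies the original bound, with its constants, whenever $\lambda\ge1$ and $K\ge M/2$, a range that contains every case the original proof treats. We show that the original inequality becomes false if either condition is simply omitted.
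\end{abstract}

\section{Introduction}
We are interested in the problem
\begin{equation}\label{eq:min}
\min_{x\in\R^d} f(x)
\end{equation}
when a full gradient is too expensive but a single directional derivative is affordable. We need only the following of $f$.

\begin{assumption}\label{ass:f}
The gradient $\theta_k:=\nabla f(x_k)$ exists at each of the iterates $x_1,\dots,x_{K+1}$.
\end{assumption}

A one-dimensional subspace method for \eqref{eq:min} picks a unit vector $s_k$, evaluates $s_k^\top\theta_k$, and moves along $s_k$. Ideally $s_k$ would be $s_k^*:=\theta_k/\|\theta_k\|$ (any unit vector if $\theta_k=0$). Menickelly~\cite{men} treats the choice of $s_k$ as a nonstationary linear bandit problem. He solves it by a UCB method with regularizer $\lambda$, memory $M\ge1$ and known bounds $U_k\ge\|\theta_k\|$. His main result \cite[Theorem~1]{men} states that the dynamic regret $D_K$ satisfies
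\begin{equation}\label{eq:original}
D_K\le\sum_{k=1}^K(s_k^*-s_k)^\top\theta_k
\le 2M\sqrt{\frac{d(M+1)}{\lambda}}\,V_K
+\sqrt{\frac{8\lambda dK\sum_{k=1}^KU_k^2}{M}\log\Bigl(1+\frac{M}{\lambda d}\Bigr)},
\end{equation}
where $V_K:=\sum_{k=1}^K\|\theta_{k+1}-\theta_k\|$.

\subsection{Contributions}
We give a shorter proof of a stronger bound, Theorem~\ref{thm:main}. The simplification is in the error that old measurements cause in the gradient estimate. The proof in \cite[Appendix~A]{men} expands this error into gradient increments and exchanges two summations. It then bounds the operator norm of a product of noncommuting matrices for each increment, using several Cauchy--Schwarz steps and a trace identity. We replace all of this by one inner product: pairing the normal equations with the drift error leaves a sum of scalar terms $t(e-t)$.

The other two steps, optimism and a determinant potential, are standard, and we prove them in full. We run the potential with half the regularizer, which gives the constant in \eqref{eq:original} without requiring $M$ to divide $K$.

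The statement \eqref{eq:original} needs a qualification. Its proof uses $\lambda\ge1$, since \cite[Appendix~B]{men} applies an inequality for $y\in[0,1]$ at $y=1/\lambda$. It also takes $K$ to be a multiple of $M$. Neither condition appears in the theorem. We obtain \eqref{eq:original} for all $\lambda\ge1$ and $K\ge M/2$ (Corollary~\ref{cor:original}), and we give counterexamples for small $\lambda$ and for small $K$ (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} itself has no such restriction.

\subsection{Related Work}
The analysis of linear UCB by optimism and an elliptical potential is developed in \cite{auer,aps}; see \cite{cva} for another proof of the potential bound. Cheung et al.~\cite{csz} introduced sliding-window UCB for linear bandits. A gap in their drift estimate was repaired by Touati and Vincent \cite[Section~4]{tv} and Zhao et al.\ \cite[Lemma~2]{zzjz}. Both repairs use the expansion and trace argument described above, and both pay a factor $\sqrt d$. The streamlined analysis of discounted estimators by Wang et al.\ \cite[Lemma~1]{wzz} has the same factor.

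The ingredients of our drift estimate are known in other settings. It is the classical stability bound $1/(2\sqrt\lambda)$ for Tikhonov regularization \cite[Chapter~2]{kirsch}, with drift regarded as an error in the data. Hu et al.~\cite{hyzz} likewise regard drift as misspecification, for different algorithms. The closest bandit estimate we know is the projection bound of Zanette et al.\ \cite[Lemma~8]{zlkb}, proved by a singular value decomposition. It is also free of $d$. Applied here, it gives twice our drift term, which does not recover \eqref{eq:original} when $M+1>M\sqrt d$.

Cutting the horizon into blocks to bound a sliding-window potential is taken from \cite{csz} and \cite[Proposition~9]{rvc}. The resulting bound, as stated in \cite[Lemma~8]{rfcg}, has the factor $\lceil K/M\rceil$ where \eqref{eq:original} needs $K/M$. Our Lemma~\ref{lem:potential} is a variant of that argument.

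\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\|s\|_A=(s^\top As)^{1/2}$ for a positive definite matrix $A$. We use two elementary facts about such matrices: $A\succeq B$ implies $A^{-1}\preceq B^{-1}$, and $\det(A+ss^\top)=(1+s^\top A^{-1}s)\det A$.

As in \cite{men}, the regret of a round is the norm of the gradient minus the norm of its projection onto the chosen subspace.\footnote{In \cite{men} this difference is also equated with $\|(I-s_ks_k^\top)\theta_k\|$. The two quantities differ in general. We use the defining one, since the first inequality of \eqref{eq:original} fails for the other.} The dynamic regret is therefore
\begin{equation}\label{eq:regret}
D_K:=\sum_{k=1}^K\bigl(\|\theta_k\|-|s_k^\top\theta_k|\bigr)\le\sum_{k=1}^K(s_k^*-s_k)^\top\theta_k.
\end{equation}
The rounds remembered at time $k$ form the window
\[
J_k:=\{j\in\mathbb{Z}:\ \max\{1,k-M-1\}\le j\le k-1\}.
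\]
Each window has at most $M+1$ elements, and each round lies in at most $M+1$ windows.

\section{Linear UCB Method and Its Dynamic Regret}
Algorithm~\ref{alg:ucb} restates \cite[Algorithm~2]{men}. Empty sums are zero, and ties may be broken arbitrarily.

\begin{algorithm2e}[H]
\DontPrintSemicolon
\caption{Sliding-window linear UCB\label{alg:ucb}}
\textbf{Input:} $x_1\in\R^d$, integers $K,M\ge1$, regularizer $\lambda>0$, step sizes $\alpha_k>0$.\;
\For{$k=1,\dots,K$}{
Form $C_k=\lambda I+\sum_{j\in J_k}s_js_j^\top$ and $g_k=C_k^{-1}\sum_{j\in J_k}r_js_j$.\;
Obtain a bound $U_k\ge\|\theta_k\|$.\;
Let $s_k$ maximize $F_k(s):=g_k^\top s+\sqrt\lambda\,U_k\|s\|_{C_k^{-1}}$ over unit vectors $s$.\;
Evaluate $r_k=s_k^\top\theta_k$ and set $x_{k+1}=x_k-\alpha_kr_ks_k$.\;
}
\end{algorithm2e}

We use two lemmata, proved in Appendices~\ref{app:error} and~\ref{app:potential}. The first measures how well $g_k$ estimates $\theta_k$.

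\begin{lemma}\label{lem:error}
For every $k\le K$ and every unit vector $s$,
\[
|s^\top(g_k-\theta_k)|\le\beta_k+\sqrt\lambda\,U_k\|s\|_{C_k^{-1}},
\qquad\text{where}\quad
\beta_k:=\frac12\sqrt{\frac{M+1}{\lambda}}\sum_{i\in J_k}\|\theta_{i+1}-\theta_i\|.
\]
\end{lemma}

The second bounds the total uncertainty in the chosen directions. To cover all parameters with one formula, put
\[
\Lambda:=\max\{\lambda,1\},\qquad N:=\min\{M,2K\}.
\]

\begin{lemma}\label{lem:potential}
For any unit vectors $s_1,\dots,s_K$, with $C_k$ as in Algorithm~\ref{alg:ucb},
\[
\sum_{k=1}^K\lambda\|s_k\|_{C_k^{-1}}^2\le\frac{2\Lambda dK}{N}\log\Bigl(1+\frac{N}{\Lambda d}\Bigr).
\]
\end{lemma}

Together they give the regret bound.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:f}, for every $\lambda>0$ and all integers $M,K\ge1$, Algorithm~\ref{alg:ucb} satisfies
\[
D_K\le\sum_{k=1}^K(s_k^*-s_k)^\top\theta_k
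\le(M+1)\sqrt{\frac{M+1}{\lambda}}\,V_K
+\sqrt{\frac{8\Lambda dK\sum_{k=1}^KU_k^2}{N}\log\Bigl(1+\frac{N}{\Lambda d}\Bigr)}.
\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:regret}. For the second, use Lemma~\ref{lem:error} at $s_k^*$, the choice of $s_k$, and Lemma~\ref{lem:error} at $s_k$:
\[
\theta_k^\top s_k^*-\beta_k\le F_k(s_k^*)\le F_k(s_k)\le\theta_k^\top s_k+\beta_k+2\sqrt\lambda\,U_k\|s_k\|_{C_k^{-1}}.
\]
Summing over $k$ and applying the Cauchy--Schwarz inequality gives
\[
\sum_{k=1}^K(s_k^*-s_k)^\top\theta_k
\le2\sum_{k=1}^K\beta_k+2\Bigl(\sum_{k=1}^KU_k^2\Bigr)^{1/2}\Bigl(\sum_{k=1}^K\lambda\|s_k\|_{C_k^{-1}}^2\Bigr)^{1/2}.
\]
Each round lies in at most $M+1$ windows, so $2\sum_k\beta_k\le(M+1)\sqrt{(M+1)/\lambda}\,V_K$. Lemma~\ref{lem:potential} bounds the last factor.
\end{proof}

\subsection{Understanding Theorem~\ref{thm:main}}
The proof never uses the rule that produces $x_{k+1}$. The theorem therefore holds with a line search as well, and indeed for an arbitrary sequence of vectors $\theta_k$. It contains the original bound as follows.

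\begin{corollary}\label{cor:original}
If $\lambda\ge1$ and $K\ge M/2$, then \eqref{eq:original} holds, even with the factor $\sqrt d$ deleted from the coefficient of $V_K$.
\end{corollary}

\begin{proof}
Here $\Lambda=\lambda$ and $N=M$, and $M+1\le2M$.
\end{proof}

The next result is not needed for the proof. It shows that $\Lambda$ and $N$ cannot be replaced by $\lambda$ and $M$ for all parameters.

\begin{proposition}\label{prop:false}
Suppose $d>\min\{K,M+2\}$ and $M\ge27\lambda d$. Then some run of Algorithm~\ref{alg:ucb} on a strongly convex quadratic violates \eqref{eq:original}.
\end{proposition}

\begin{proof}
Fix a unit vector $\theta$, and take $f(x)=\frac12\|x+\theta\|^2$, $x_1=0$ and $U_k=1$. Suppose that $r_j=0$ for all $j<k$. Then $x_k=0$, $\theta_k=\theta$ and $g_k=0$. Since $|J_k|+1\le\min\{K,M+2\}<d$, some unit vector is orthogonal to $\theta$ and to every $s_j$ with $j\in J_k$. It is an eigenvector of $C_k$ for the smallest eigenvalue $\lambda$, so it maximizes $F_k$. Choosing it as $s_k$ gives $r_k=0$.

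By induction, $V_K=0$ and $D_K=K$. With $z=M/(\lambda d)\ge27$, the right side of \eqref{eq:original} equals $K\sqrt{8\log(1+z)/z}$. This is less than $K$, because $\log(1+z)/z$ is decreasing and $8\log28<27$.
\end{proof}

For example, \eqref{eq:original} fails at every horizon when $M=27$, $d\ge30$ and $\lambda=1/d$. It also fails when $\lambda=1$, $K=1$, $d=2$ and $M=54$. So neither hypothesis of Corollary~\ref{cor:original} can be dropped, although we do not claim that the thresholds $1$ and $M/2$ are the best possible.

\section{Conclusions and Future Work}
Drift in the gradient can be treated as an error in the data of a ridge regression and bounded by one scalar inequality. This shortens the regret analysis of \cite{men} and makes its drift term independent of the dimension. Our proof makes no use of the curvature of the unit sphere. It would be interesting to know whether that curvature can remove the logarithm or lower the power $M^{3/2}$.

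\appendix
\section{Proof of Lemma~\ref{lem:error}}\label{app:error}
\begin{proof}
Define $h$ by $g_k-\theta_k=h-\lambda C_k^{-1}\theta_k$. Multiplying by $C_k$ gives
\[
\lambda h+\sum_{j\in J_k}t_js_j=\sum_{j\in J_k}e_js_j,
\qquad\text{where}\quad t_j:=s_j^\top h,\quad e_j:=s_j^\top(\theta_j-\theta_k).
\]
Take the inner product with $h$:
\[
\lambda\|h\|^2=\sum_{j\in J_k}t_j(e_j-t_j)\le\frac14\sum_{j\in J_k}e_j^2\le\lambda\beta_k^2.
\]
The last step uses $|J_k|\le M+1$ and $|e_j|\le\sum_{i\in J_k}\|\theta_{i+1}-\theta_i\|$. Thus $|s^\top h|\le\beta_k$. Finally, since $C_k\succeq\lambda I$,
\[
|\lambda s^\top C_k^{-1}\theta_k|\le\lambda\|\theta_k\|_{C_k^{-1}}\|s\|_{C_k^{-1}}\le\sqrt\lambda\,U_k\|s\|_{C_k^{-1}}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}
\begin{proof}
Cut $\{1,\dots,K\}$ into consecutive blocks of length $\lceil N/2\rceil\le K$, joining any remainder to the last block. Every block then has a length $n$ with $N/2\le n\le N$.

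Fix a block $\{a,\dots,a+n-1\}$ and put $A_k:=\frac\Lambda2I+\sum_{j=a}^{k-1}s_js_j^\top$. For $k$ in the block, the window $J_k$ contains $a,\dots,k-1$. Since $\Lambda\ge\lambda$ and $\Lambda\ge1$, it follows that $\frac\Lambda\lambda C_k\succeq A_k+\frac12s_ks_k^\top$. With $u:=s_k^\top A_k^{-1}s_k$ we have $(A_k+\frac12s_ks_k^\top)A_k^{-1}s_k=(1+\frac u2)s_k$, and so
\[
\frac\lambda\Lambda\|s_k\|_{C_k^{-1}}^2\le\frac{u}{1+u/2}\le\log(1+u)=\log\frac{\det A_{k+1}}{\det A_k}.
\]
The second inequality is the midpoint bound for the integral of the convex function $1/(1+t)$ over $[0,u]$.

Now sum over the block. We have $\det A_a=(\Lambda/2)^d$, while $A_{a+n}$ has trace $\Lambda d/2+n$. The AM--GM inequality for its eigenvalues, followed by Bernoulli's inequality with exponent $2n/N\ge1$, gives
\[
\frac\lambda\Lambda\sum_{k=a}^{a+n-1}\|s_k\|_{C_k^{-1}}^2
\le d\log\Bigl(1+\frac{2n}{\Lambda d}\Bigr)
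\le\frac{2nd}{N}\log\Bigl(1+\frac{N}{\Lambda d}\Bigr).
\]
The block lengths add up to $K$, which proves the lemma.
\end{proof}

\end{document}
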